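\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\para}[1]{\medskip\noindent{\bf #1~~}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rk}{\operatorname{rk}_+}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\calM}{\mathcal M}
\newcommand{\calI}{\mathcal I}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calF}{\mathcal F}

\begin{document}

\title{\Large\bf Pattern-based CRFs without subtraction:\\
tight bounds for message passing and linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\em pattern-based CRF} on a chain of length $n$, a labeling pays a position-dependent cost for each occurrence of a word from a fixed set $\Gamma$. Takhanov and Kolmogorov compute its partition function with $O(nP)$ operations, where $P$ is the number of distinct prefixes of words in $\Gamma$. Their method uses subtraction. We ask whether size $O(nP)$ can also be reached without subtraction, or by a linear program for MAP inference.

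In both cases it is missed by exactly the inverse Ackermann function $\alpha$. The marginal polytope has extension complexity $\Theta(nP\alpha(P))$ in the worst case, and the same number of operations is necessary and sufficient over a general commutative semiring. More precisely, the optimal factor is $\alpha(\min\{|D|,L/P\})$, where $D$ is the alphabet and $L$ is the total length of the words. In particular, $O(nL)$ semiring operations always suffice. If branching on comparisons is allowed, MAP takes only $O(nP)$ time. To prove the lower bound we extend the Chazelle--Rosenberg bound for range sums from semigroup computations to arbitrary linear programs.
\end{abstract}

This paper concerns exact inference for {\em sequence labeling}, where one has to choose a string $x=x_1\ldots x_n$ over a finite alphabet $D$. A {\em pattern-based Conditional Random Field} \cite{Ye,TK} is given by a set $\Gamma$ of non-empty words and assigns to $x$ the energy
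\begin{equation}
E(x)=\sum_{w\in\Gamma}\;\sum_{s=|w|}^{n}\psi_{s,w}\,\chi_{s,w}(x).
\label{eq:E}
\end{equation}
Here $\chi_{s,w}(x)\in\{0,1\}$ indicates that an occurrence of $w$ in $x$ ends at position $s$, and the costs $\psi_{s,w}$ are computed from the observed data. The probability of $x$ is $\exp\{-E(x)\}/Z$.

\para{Inference} One usually needs the partition function $Z$, the marginals of all occurrences, or a labeling of minimum energy (MAP). Let $L$ be the total length of the words in $\Gamma$, let $\ell_{\max}$ be the largest length, and let $P\le L$ be the number of their distinct non-empty prefixes.

Takhanov and Kolmogorov \cite{TK} compute $Z$ with $O(nP)$ operations over any ring. For a general commutative semiring they need $O(nP\min\{|D|,\log P\})$ operations, and for MAP they replace $\log P$ by $\log(\ell_{\max}+1)$. This leaves open whether subtraction really helps. The question matters because subtraction is unavailable in the MAP semiring and is a source of cancellation errors in the sum-product one.

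There is a stronger, geometric form of the question. MAP is linear optimization over the {\em marginal polytope}
\[
\calM_n(\Gamma)=\conv\{\chi(x)\mid x\in D^n\}.
\]
Every subtraction-free message passing scheme gives a linear program of the same size whose feasible set projects onto $\calM_n(\Gamma)$. Linear programs can do much more, since they may use arbitrary real coefficients and any number of equations. How many inequalities does the best one need?

We answer both questions. Let $\lambda=\min\{|D|,L/P\}$. Our first contribution is an algorithm that computes $Z$ and all marginals with $O(nP\alpha(\lambda))$ operations over any commutative semiring. It yields a linear program of that size, which is never more than $O(nL)$.

Our main contribution is a matching lower bound. For suitable sets $\Gamma$, {\em every} linear program for $\calM_n(\Gamma)$ has $\Omega(nP\alpha(\lambda))$ inequalities. The same bound follows for $(\min,+)$ programs, for subtraction-free $(+,\times)$ programs, and for $(+,-,\times)$ programs that are stable under rounding. In contrast, an algorithm that branches on comparisons finds the MAP labeling in $O(nP)$ time.

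\para{Related work} Ye et al.\ \cite{Ye} gave the inference algorithms that were improved in \cite{TK}. Komodakis and Paragios \cite{KP} solved MAP in linear time for non-positive costs. Vieira et al.\ \cite{VCE} treated the model as a weighted automaton and obtained marginals by differentiating the forward pass. Svete et al.\ \cite{Svete} studied acyclic automata with failure arcs. For CRFs over a general semiring their method gives $O(nP\log|D|)$. To our knowledge, this and the bounds of \cite{TK} were the best known in terms of $P$.

The function $\alpha$ enters through range sums in semigroups. Yao \cite{Yao} and Alon and Schieber \cite{AS} determined the complexity of on-line queries. Chazelle and Rosenberg \cite{CR} showed that $m$ range sums over $m$ elements can require $\Omega(m\alpha(m))$ additions even when the ranges are known in advance. Our algorithm uses \cite{AS} together with a theorem of Kulikov et al.\ \cite{KMMP} on complements of sparse matrices.

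Our hard instances follow the double recursion of \cite{CR}, but their analysis has to be different. Lower bounds for subtraction-free computation do not transfer to linear programs: the permanent has exponential monotone complexity \cite{JS}, while the Birkhoff polytope has only quadratically many facets. The new step is Lemma~\ref{lem:comp}, which bounds the size of a nonnegative factorization plus the rank of one of its factors. We are not aware of an earlier tight bound of inverse Ackermann type for extension complexity.

The passage from dynamic programs and monotone circuits to linear programs is known \cite{MRC,HY,HL}. The idea that numerical stability restricts cancellation goes back to Miller \cite{Miller}; see also \cite{DDHK}.

\section{Notation and preliminaries}\label{sec:prelim}
As in \cite{TK}, we assume that $D\subseteq\Gamma$. We use the following notation.
\begin{itemize}
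\item $\Pi$ is the set of prefixes of words in $\Gamma$, including the empty word $\varepsilon$. Thus $|\Pi|=P+1$. For $v\ne\varepsilon$, the word $v^-$ is $v$ without its last letter.
\item $\Pi^\circ=\{(s,w)\mid w\in\Gamma,\ |w|\le s\le n\}$ is the index set of the terms in \eqref{eq:E}.
\item $[l,r]$ is an interval of an ordered set. For a condition $C$, the value $[C]$ is $1$ if $C$ holds and $0$ otherwise.
\item $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{(x+1)}(x)$, where the superscript denotes iteration. We put $\alpha(x)=\min\{j\ge1\mid F_j(1)\ge x\}$. The other common definitions agree with this one up to a constant factor. For $x\ge1$ the value $F_j(x)$ increases with both $j$ and $x$, and we have $F_1(x)>2x$, $F_2(x)\ge x^2$ and $F_j(1)\ge j+2$.
\end{itemize}
Note that $1\le\lambda\le\min\{|D|,\ell_{\max},|\Gamma|\}$ and $P\alpha(\lambda)\le P\lambda\le L$.

Given a commutative semiring with operations $\oplus,\otimes$ and identities $\mathbf 0,\mathbf 1$, and weights $c_{s,w}$ for $(s,w)\in\Pi^\circ$, we want to compute
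\begin{equation}
Z=\bigoplus_{x\in D^n}f(x),\qquad f(x)=\bigotimes_{(s,w):\,\chi_{s,w}(x)=1}c_{s,w}.
\label{eq:Z}
\end{equation}
The {\em marginal} $Z_{s,w}$ is the same sum restricted to labelings with $\chi_{s,w}(x)=1$.

\smallskip\noindent{\bf Example 1~} {\em With operations $(+,\times)$ and $c_{s,w}=\exp\{-\psi_{s,w}\}$, the value $Z$ is the partition function and $Z_{s,w}/Z$ is a marginal probability.}

\smallskip\noindent{\bf Example 2~} {\em With operations $(\min,+)$ and $c_{s,w}=\psi_{s,w}$, the value $Z$ is the minimum energy.}

\smallskip
The results are arranged as follows.

\noindent{\bf Sec.~\ref{sec:upper}}: $O(nP\alpha(\lambda))$ algorithm for any commutative semiring, and a linear program of this size.\\
{\bf Sec.~\ref{sec:map}}: $O(nP)$ algorithm for MAP.\\
{\bf Sec.~\ref{sec:intervals}}: $\Omega(m\alpha(m))$ lower bound for a matrix defined by $m$ intervals.\\
{\bf Sec.~\ref{sec:polytope}}: $\Omega(nP\alpha(\lambda))$ lower bound for the marginal polytope.\\
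{\bf Sec.~\ref{sec:programs}}: the same bound for three kinds of straight-line programs.

Both algorithms have a preprocessing step that depends only on $\Gamma$ and takes time polynomial in $L$. It is not included in the bounds.

\para{Tree $T$} We use the failure tree of Aho and Corasick \cite{AC}, which is the graph $G[\Pi_s]$ of \cite{TK}. Its nodes are the words in $\Pi$ and its root is $\varepsilon$. The parent $\pi(u)$ of $u\neq\varepsilon$ is the longest proper suffix of $u$ in $\Pi$. A node counts as its own ancestor, so the ancestors of $u$ are its suffixes in $\Pi$. We write $T(u)$ for the node set of the subtree rooted at $u$.

For a letter $a$ let $S_a=\{w\mid wa\in\Pi\}$. Then $\varepsilon\in S_a\subseteq\Pi$ and $\sum_a|S_a|=P$. For $w\in S_a$ define
\begin{equation}
\Delta(wa)=\{u\in\Pi\mid \text{$w$ is the nearest ancestor of $u$ in $S_a$}\}.
\label{eq:Delta}
\end{equation}
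Equivalently, $u\in\Delta(wa)$ if and only if $wa$ is the longest suffix of $ua$ in $\Pi$. In the same way, for $w\in S_a-\{\varepsilon\}$,
\begin{equation}
\pi(wa)=w'a,\quad\text{where $w'$ is the nearest proper ancestor of $w$ in $S_a$.}
\label{eq:parent}
\end{equation}

\para{Networks} A {\em network} over a set $X$ is a directed acyclic graph in which the elements of $X$ are nodes without incoming edges, called {\em inputs}. Its {\em size} is the number of edges. A node {\em represents} $Y\subseteq X$ if it is reached by exactly one path from each input in $Y$ and by no path from the other inputs. If values are placed at the inputs and every other node takes the $\oplus$-sum of its predecessors, such a node computes the sum over $Y$. A disjoint union of $k$ represented sets can be represented with $k$ more edges.

We need two known constructions, both of which run in polynomial time. The first is the linear preprocessing of \cite[Sec.~2.1]{AS}, applied to the free semigroup.

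\begin{fact}[Alon and Schieber]\label{fact:AS}
For every integer $B\ge1$ there is a family $\calF$ of $O(B)$ subintervals of $[1,B]$, containing $[1,B]$ and all singletons, with the following properties. Each member that is not a singleton is a disjoint union of two members, and each subinterval of $[1,B]$ is a disjoint union of $O(\alpha(B))$ members.
\end{fact}

The second is \cite[Theorem~1]{KMMP}, applied to the free commutative semigroup after padding the matrix to a square one.

\begin{fact}[Kulikov, Mikhailin, Mokhov and Podolskii]\label{fact:KMMP}
For any $Y_1,\ldots,Y_q\subseteq X$, the sets $X-Y_1,\ldots,X-Y_q$ are represented in a network of size $O(|X|+q+\sum_i|Y_i|)$.
\end{fact}

\para{Extension complexity} For a polytope $K$, let $\xc(K)$ be the least number of inequalities in a system of linear inequalities and equations whose solution set has $K$ as an affine image. For a nonnegative matrix $S$, let $\rk S$ be the least number of nonnegative rank-one matrices with sum $S$.

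\begin{fact}[Yannakakis \cite{Yan}]\label{fact:Yan}
Let $\mu_i$ be finitely many points of $K$, and let $g_j$ be finitely many affine functions that are nonnegative on $K$. Then the matrix $(g_j(\mu_i))_{i,j}$ has nonnegative rank at most $\xc(K)+1$.
\end{fact}

\section{General case: $O(nP\alpha(\lambda))$ algorithm}\label{sec:upper}
Algorithm~\ref{alg:main} is the usual forward recursion. Everything in it takes $O(P)$ operations per position, except for the sums over the sets $\Delta(v)$. We evaluate these sums together, using one fixed network over $\Pi$. For $(s,v)\notin\Pi^\circ$ we put $c_{s,v}=\mathbf 1$.

\begin{algorithm}[h]
\caption{Computing $Z$ over a commutative semiring}\label{alg:main}
\begin{algorithmic}[1]
\STATE set $M_0(\varepsilon):=\mathbf 1$ and $M_0(v):=\mathbf 0$ for $v\ne\varepsilon$
\STATE for $s=1,\ldots,n$ set $\phi_s(\varepsilon):=\mathbf 1$ and $M_s(\varepsilon):=\mathbf 0$; for $v\ne\varepsilon$, going down the tree $T$, set
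\begin{equation}
\phi_s(v):=\phi_s(\pi(v))\otimes c_{s,v},\qquad
M_s(v):=\phi_s(v)\otimes\bigoplus_{u\in\Delta(v)}M_{s-1}(u)
\label{eq:update}
\end{equation}
\STATE return $\bigoplus_{v\in\Pi}M_n(v)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
(a) All sets $\Delta(v)$ are represented in a network of size $O(P\alpha(\lambda))$.\\
(b) Algorithm~\ref{alg:main} returns $Z$. The value $Z$ and all marginals can be computed with $O(nP\alpha(\lambda))$ semiring operations, and hence with $O(nL)$ operations.\\
(c) $\xc(\calM_n(\Gamma))=O(nP\alpha(\lambda))$.
\end{theorem}

\para{Remark 1} The proof of (a) uses the structure of words only to obtain the term $L/P$. For an arbitrary tree with $N$ nodes and arbitrary sets $S_a$ containing the root, it gives size $O((N+\sum_a|S_a|)\,\alpha(|D|))$. These are the sums that occur in the forward pass of an acyclic automaton with failure arcs, once its failure forest is given a common root. So the path sum of such an automaton is computable with a factor $\alpha(|D|)$ over its size. The bounds of \cite{Svete} for general semirings carry a logarithmic factor.

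\subsection{Proof of Theorem~\ref{th:upper}(a)}
Call a path in a rooted tree {\em vertical} if it joins a node to one of its ancestors.

\begin{lemma}\label{lem:paths}
Let the inputs be the $N$ nodes of a rooted tree, and consider $q$ vertical paths whose numbers of nodes add up to $\Lambda$. For every integer $B\ge1$, their node sets are represented in a network of size $O(N+q\alpha(B)+\Lambda/B)$.
\end{lemma}
\begin{proof}
Choose a shift $\theta\in[0,B-1]$ and give node $v$ the label $1+((\mathrm{depth}(v)+\theta)\bmod B)$. Let $\calF$ be the family of Fact~\ref{fact:AS}. For each $[i,j]\in\calF$ and each node $v$ with label $j$ and depth at least $j-i$, represent the vertical path of $j-i+1$ nodes whose lowest node is $v$. If $i<j$, this path is a disjoint union of two shorter paths of the same kind, so it costs two edges. The number of such paths, averaged over $\theta$, is at most $N|\calF|/B=O(N)$. Fix a shift that does at least as well as the average.

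Cut each of the $q$ given paths wherever the label passes from $B$ to $1$. Apart from at most $2q$ end pieces, every piece carries all the labels $1,\ldots,B$. Such pieces are already represented, and there are at most $\Lambda/B$ of them. Each end piece is a disjoint union of $O(\alpha(B))$ represented paths.
\end{proof}

For a letter $a$, let $H_a$ be the subtree of $T$ formed by all ancestors of nodes in $S_a$. The next lemma uses the amortization familiar from the construction of failure links in \cite{AC}.

\begin{lemma}\label{lem:H}
$\sum_{a\in D}(|H_a|-1)\le 2\lambda P$.
\end{lemma}
\begin{proof}
The sum is clearly at most $|D|P$, so it remains to bound it by $2L$. For $v=wa\in\Pi$ with $w\ne\varepsilon$, let $w'$ be as in \eqref{eq:parent}, and let $h(v)\ge1$ be the number of edges on the path from $w$ to $w'$. For fixed $a$ these paths cover all edges of $H_a$. Hence the sum is at most $\sum_v h(v)$. Words get strictly shorter towards the root, so
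\[
h(v)\le 1+|\pi(w)|-|w'|=2+|\pi(v^-)|-|\pi(v)|.
\]
Sum this over the prefixes of length at least $2$ of one word $g\in\Gamma$. The right-hand side telescopes to at most $2|g|$, because the parent of a letter is $\varepsilon$. Every $v$ is a prefix of some $g\in\Gamma$, and so $\sum_v h(v)\le 2L$.
\end{proof}

Let $K_a$ consist of $S_a$ and of all nodes with at least two children in $H_a$. The leaves of $H_a$ lie in $S_a$, so $|K_a|\le2|S_a|$ and $\sum_a|K_a|\le2P$. Define $X(\varepsilon)=\varnothing$ and
\[
X(u)=T(\pi(u))-T(u)\quad(u\ne\varepsilon),\qquad
Y_a(w)=T(w)-\bigcup_{u\in H_a:\ \pi(u)=w}T(u)\quad(w\in H_a).
\]
The set $Y_a(w)$ consists of the nodes whose nearest ancestor in $H_a$ is $w$. For fixed $a$, these sets therefore partition $\Pi$ and refine the partition $\{\Delta(wa)\mid w\in S_a\}$.

A node $w\in H_a-K_a$ has exactly one child $u$ in $H_a$, and then $Y_a(w)=X(u)$. Deleting $K_a$ from $H_a$ leaves at most $|K_a|$ vertical paths, since each lies directly above its own node of $K_a$. All nodes of one path have the same nearest ancestor in $S_a$. Consequently each $\Delta(v)$ with last letter $a$ is a disjoint union of sets of two kinds:
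\begin{itemize}
\item[(i)] $Y_a(w)$ with $w\in K_a$;
\item[(ii)] $\bigcup_{u\in C}X(u)$, where $C$ is one of these paths moved one step down in $H_a$.
\end{itemize}
Over all letters there are at most $4P$ such sets, and each is used once. It suffices to represent them, which we do in three steps.

\smallskip\noindent{\bf Step 1}: represent all sets $T(u)$, working upwards from the leaves. This takes $O(P)$ edges.

\smallskip\noindent{\bf Step 2}: represent all sets $X(u)$ and all sets of kind (i). For a node $w$, take as inputs the disjoint sets $\{w\}$ and $T(u)$, where $u$ runs over the children of $w$. Each $X(u)$ omits one of these inputs, and $Y_a(w)$ omits one input for each child of $w$ in $H_a$. For fixed $a$, the nodes of $K_a$ have $|K_a|-1$ children in $H_a$ in total. Applying Fact~\ref{fact:KMMP} at every node $w$ thus takes $O(P)$ edges altogether.

\smallskip\noindent{\bf Step 3}: represent the sets of kind (ii). Apply Lemma~\ref{lem:paths} to the paths $C$, with the node representing $X(u)$ in place of input $u$. Along a vertical path the sets $X(u)$ are disjoint, so the resulting nodes represent their unions. We have $q\le2P$, and $\Lambda\le2\lambda P$ by Lemma~\ref{lem:H}. The choice $B=\lceil\lambda\rceil$ gives $O(P\alpha(\lambda))$ edges.

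\subsection{Proof of Theorem~\ref{th:upper}(b,c)}
For a labeling $x$, let $\sigma_s$ be the longest suffix of $x_1\ldots x_s$ in $\Pi$. Since $\Pi$ is closed under prefixes, $\sigma_s$ is also the longest suffix of $\sigma_{s-1}x_s$ in $\Pi$. Hence labelings correspond bijectively to sequences $\sigma_0=\varepsilon,\sigma_1,\ldots,\sigma_n$ with $\sigma_s\neq\varepsilon$ and $\sigma_{s-1}\in\Delta(\sigma_s)$ for $s\ge1$. Moreover,
\begin{equation}
\chi_{s,w}(x)=[\sigma_s\in T(w)],\qquad f(x)=\bigotimes_{s=1}^n\phi_s(\sigma_s).
\label{eq:states}
\end{equation}

Build an acyclic graph with nodes $(s,v)$ for $s\in[0,n]$ and $v\in\Pi$. For each $s\ge1$ add a copy of the network of part (a), with the nodes $(s-1,u)$ as its inputs. Join the node representing $\Delta(v)$ to $(s,v)$ by an edge $e_{s,v}$ of weight $\phi_s(v)$. Join all nodes $(n,v)$ to a sink, and give all edges other than the $e_{s,v}$ weight $\mathbf1$.

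The graph has $O(nP\alpha(\lambda))$ edges. Its paths from $(0,\varepsilon)$ to the sink correspond bijectively to labelings, and the path of $x$ has weight $f(x)$. Algorithm~\ref{alg:main} computes the total weight $M_s(v)$ of the paths from $(0,\varepsilon)$ to $(s,v)$, so it returns $Z$. A backward pass computes the total weight $\overleftarrow M_s(v)$ of the paths from $(s,v)$ to the sink. By \eqref{eq:states},
\[
Z_{s,w}=\bigoplus_{v\in T(w)}M_s(v)\otimes\overleftarrow M_s(v),
\]
and these subtree sums take $O(P)$ operations per position. This proves (b).

The unit flows from $(0,\varepsilon)$ to the sink are described by equations and one inequality per edge. They are the convex combinations of paths. By \eqref{eq:states}, the linear map $\mu_{s,w}=\sum_{v\in T(w)}\mathrm{flow}(e_{s,v})$ sends them onto $\calM_n(\Gamma)$. This proves (c).

\section{Computing MAP: $O(nP)$ algorithm}\label{sec:map}
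We now take the semiring of Example 2 and allow the algorithm to branch on comparisons. An array of $N$ numbers can be preprocessed in $O(N)$ time so that the position of the minimum in any range is found in $O(1)$ time \cite{BV}. In \cite{TK} this structure is applied to the children of each node. Applying it to the whole tree removes the remaining logarithm.

\begin{theorem}\label{th:map}
For arbitrary costs, a labeling of minimum energy can be found in $O(nP)$ time.
\end{theorem}
\begin{proof}
By \eqref{eq:Delta} and \eqref{eq:parent},
\[
\Delta(v)=T(v^-)-\bigcup_{u:\ \pi(u)=v}T(u^-).
\]
List $\Pi$ in preorder, so that every subtree is an interval. If $v$ has $k$ children, then $\Delta(v)$ is a union of at most $k+1$ intervals. This gives at most $2P$ intervals in total, and they depend only on $\Gamma$. At position $s$ we preprocess the array $M_{s-1}(\cdot)$ and evaluate \eqref{eq:update} with one query per interval. We store the minimizing $u$ for each pair $(s,v)$ and recover the labeling by backtracking.
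\end{proof}

\section{Interval systems: $\Omega(m\alpha(m))$ lower bound}\label{sec:intervals}
An {\em interval system} $\calI$ is a finite ordered set of points together with a finite family of non-empty intervals, in which repetitions are allowed. Its matrix $S_\calI$ has a row for each pair $(i,I)$, where $I$ is a member of the family and $i\in I$. It has a column for every non-empty interval $A$ of points, whether or not $A$ belongs to the family. The entries are
\begin{equation}
S_\calI((i,I),A)=[i\in A]-[I\subseteq A]\in\{0,1\}.
\label{eq:S}
\end{equation}

\begin{theorem}\label{th:intervals}
For every $t\ge1$ there is a system $\calI$ with $m_t$ points and $m_t$ intervals such that
\[
\rk S_\calI\ge t\,m_t/4,\qquad 2t\le m_t\le F_{2t+2}(1),\qquad m_1=6.
\]
\end{theorem}

The ordinary rank of this matrix is at most $2m_t$, so rank alone cannot prove the theorem. We will use rank together with the positions of the zeros.

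A {\em factorization} of $S_\calI$ consists of a finite set $R$ and vectors $z_{i,I},y_A\in\mathbb R_{\ge0}^R$ with $\langle z_{i,I},y_A\rangle=S_\calI((i,I),A)$. Define
\begin{equation}
\nu(\calI)=\min\big(|R|+\dim\operatorname{span}\{z_{i,I}\}\big),
\label{eq:nu}
\end{equation}
where the minimum is over all factorizations. The dimension is at most $|R|$, so $\rk S_\calI\ge\nu(\calI)/2$.

\para{Composition} Let $\calI$ have points $p_1<\ldots<p_b$, each of which is the left end of exactly $a$ intervals of $\calI$. Let $\calJ$ have $a$ points. The system $\calI\circ\calJ$ has the points
\[
B_1<p_1<B_2<p_2<\ldots<B_b<p_b,
\]
where each {\em block} $B_q$ is a copy of the points of $\calJ$. It has two kinds of intervals.
\begin{itemize}
\item {\em Short} intervals: each block carries a copy of the intervals of $\calJ$.
\item {\em Long} intervals: the $a$ intervals of $\calI$ with left end $p_q$ are matched arbitrarily with the $a$ points of $B_q$. If $[p_q,p_r]$ is matched with $l\in B_q$, it becomes the interval $I_l=[l,p_r]$.
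\end{itemize}

\begin{lemma}\label{lem:comp}
$\nu(\calI\circ\calJ)\ge\nu(\calI)+b\,\nu(\calJ)+ab$.
\end{lemma}

The composition has just as many intervals as $\calI$ and the $b$ copies of $\calJ$ together, yet $\nu$ gains one unit per long interval. Each unit is paid either by a coordinate that the smaller systems do not use, or by an extra dimension. This is why \eqref{eq:nu} has two terms.

\subsection{Proof of Lemma~\ref{lem:comp}}
Fix a factorization of $S=S_{\calI\circ\calJ}$ that attains the minimum in \eqref{eq:nu}. Every coordinate lies in the support of some $z_{i,I}$, since otherwise it could be deleted. By nonnegativity,
\begin{equation}
\supp z_{i,I}\cap\supp y_A\ne\varnothing\quad\Longrightarrow\quad i\in A\ \text{ and }\ I\not\subseteq A.
\label{eq:supp}
\end{equation}
We use three kinds of rows:
\begin{itemize}
\item {\em inner} rows of block $q$: the rows $(i,I)$ where $I$ is a short interval in $B_q$;
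\item {\em outer} rows: the rows $(p_r,I_l)$;
\item {\em linking} rows: the $ab$ rows $(l,I_l)$.
\end{itemize}
A column is {\em aligned} if it has the form $[\min B_q,p_r]$ with $q\le r$. Define the sets of coordinates
\[
R_q=\bigcup_{A\subseteq B_q}\supp y_A,\qquad
W=\bigcup_{(i,I)\text{ outer}}\supp z_{i,I},\qquad
V=W\cap\bigcup_{A\text{ aligned}}\supp y_A.
\]
By \eqref{eq:supp}, a vector $z_{i,I}$ can be non-zero on $R_q$ only if $i\in B_q$. Hence $R_1,\ldots,R_b,W$ are pairwise disjoint, and
\begin{equation}
|R|\ge\sum_q|R_q|+|V|+|W-V|.
\label{eq:count}
\end{equation}
An aligned column that contains one point of a block contains the whole block. So \eqref{eq:supp} also shows that the vectors of inner rows vanish on $V$.

\smallskip\noindent{\bf Step 1}: the smaller systems. The inner rows of block $q$ and the columns $A\subseteq B_q$ form a copy of $S_\calJ$. Restricting their vectors to $R_q$ does not change their inner products. The outer rows and the aligned columns form a copy of $S_\calI$, and their vectors can likewise be restricted to $V$. Let $d_q$ and $d_0$ be the dimensions spanned by the restricted row vectors in these two cases. Then
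\begin{equation}
|R_q|+d_q\ge\nu(\calJ)\quad(q\in[1,b]),\qquad |V|+d_0\ge\nu(\calI).
\label{eq:sub}
\end{equation}
Let $U_0$ be the span of the vectors of all inner and outer rows. On the coordinates $R_1,\ldots,R_b,V$ these vectors form a block-diagonal matrix. Therefore
\begin{equation}
\dim U_0\ge d_0+\sum_{q=1}^b d_q.
\label{eq:U0}
\end{equation}

\smallskip\noindent{\bf Step 2}: the gain. Let $U$ be the span of all row vectors. We claim that
\begin{equation}
\dim U-\dim U_0\ge ab-|W-V|.
\label{eq:gain}
\end{equation}
For a point $l\in B_q$ consider the two columns $A_l=[l,\max B_q]$ and $A'_l=[l,p_b]$. Define a linear map $\Psi:\mathbb R^R\to\mathbb R^{ab}$, with one component for each point $l$ of each block, by
\begin{equation}
\Psi_l(z)=\langle z,y_{A_l}\rangle-\sum_{\rho\in R-W}z(\rho)\,y_{A'_l}(\rho).
\label{eq:Psi}
\end{equation}
We evaluate $\Psi$ on the three kinds of rows.

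\smallskip\noindent{\bf Case 1}: $z$ belongs to an outer row. Then $\supp z\subseteq W$, while $\supp y_{A_l}\subseteq R_q$ is disjoint from $W$. Both terms of \eqref{eq:Psi} vanish, so $\Psi(z)=0$.

\smallskip\noindent{\bf Case 2}: $z$ belongs to an inner row. This row has equal entries in the columns $A_l$ and $A'_l$. For a row of the block $B_q$ containing $l$, the reason is that $A'_l\cap B_q=A_l$. Any other block is disjoint from $A_l$, and it is either disjoint from $A'_l$ or contained in it, so both entries are $0$. Thus $\langle z,y_{A_l}\rangle=\langle z,y_{A'_l}\rangle$. Since $z$ vanishes on $V$, we get
\[
\Psi_l(z)=\sum_{\rho\in W-V}z(\rho)\,y_{A'_l}(\rho).
\]
So $\Psi(z)$ lies in the span of the $|W-V|$ fixed vectors $(y_{A'_l}(\rho))_l$, where $\rho\in W-V$.

\smallskip\noindent{\bf Case 3}: $z$ belongs to the linking row $(k,I_k)$. Since $k$ is the left end of $I_k$ and $A'_l$ reaches the last point, $k\in A'_l$ implies $I_k\subseteq A'_l$. By \eqref{eq:supp}, the second term of \eqref{eq:Psi} vanishes. A long interval is never contained in $A_l$, so $\Psi_l(z)=[k\in A_l]$. This $ab\times ab$ matrix is triangular with ones on the diagonal.

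\smallskip
Cases 1 and 2 give $\dim\Psi(U_0)\le|W-V|$, and Case 3 gives $\dim\Psi(U)=ab$. The map $\Psi$ induces a surjection from $U/U_0$ onto $\Psi(U)/\Psi(U_0)$, which proves \eqref{eq:gain}.

Adding \eqref{eq:count}, \eqref{eq:U0} and \eqref{eq:gain} cancels the term $|W-V|$:
\[
|R|+\dim U\ge(|V|+d_0)+\sum_{q=1}^b(|R_q|+d_q)+ab.
\]
The lemma now follows from \eqref{eq:sub}.

\subsection{Proof of Theorem~\ref{th:intervals}}
We define systems $\calI_{t,k}$ in which every point is the left end of exactly $k$ intervals. Let $N(t,k)$ denote the number of points.
\begin{itemize}
\item $\calI_{0,k}$ has two points and $k$ copies of each singleton interval.
\item For $t\ge1$, the system $\calI_{t,0}$ has $2t$ points and no intervals.
\item For $t,k\ge1$, let $a=N(t,k-1)$ and $b=N(t-1,a)$. The system $\calI_{t,k}$ is $\calI_{t-1,a}\circ\calI_{t,k-1}$ with $k$ copies of each singleton $\{p_q\}$ added. Thus $N(t,k)=b(a+1)$.
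\end{itemize}
Singleton intervals contribute only zero rows, so adding them does not change $\nu$.

We show that $\nu(\calI_{t,k})\ge tk\,N(t,k)/2$, by induction on $t$ and, for fixed $t$, on $k$. This is trivial if $tk=0$. Otherwise Lemma~\ref{lem:comp} gives
\[
\nu(\calI_{t,k})\ge\frac{(t-1)ab}{2}+b\cdot\frac{t(k-1)a}{2}+ab=\frac{(tk+1)\,ab}{2}.
\]
This is at least $tk\,b(a+1)/2$ provided that $a\ge tk$. Every system has at least two points, so $N(t,\cdot)$ at least doubles at each step, and $a\ge t2^k\ge tk$ as required.

Next we show that $N(t,k)\le F_{2t+2}(k)$ for $k\ge1$, by induction on $t$. The case $t=0$ is clear. For $t\ge1$ put $F=F_{2t}$. We have $N(t,0)\le F(1)$, and with $a=N(t,k-1)$,
\[
N(t,k)=(a+1)\,N(t-1,a)\le F(a)^2\le F(F(a)).
\]
Hence
\[
N(t,k)\le F^{(2k+1)}(1)\le F_{2t+1}(2k)\le F_{2t+1}(F_{2t+1}(k))\le F_{2t+2}(k).
\]
The theorem follows with $\calI=\calI_{t,1}$ and $m_t=N(t,1)$.

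\section{Marginal polytope: $\Omega(nP\alpha(\lambda))$ lower bound}\label{sec:polytope}
We now show that Theorem~\ref{th:upper}(c) is tight in all three parameters $n$, $P$ and $\lambda$.

\begin{theorem}\label{th:lower}
There is a constant $\kappa>0$ with the following property. For all integers $p\ge d\ge60$ there is a set $\Gamma$ with $|D|\le d$ and $p/20\le P\le p$ such that
\[
\xc(\calM_n(\Gamma))\ge\kappa\, nP\alpha(d)\qquad\text{for all }n\ge2\ell_{\max}.
\]
The same holds with the condition $\ell_{\max}\le d$ in place of $|D|\le d$.
\end{theorem}

In both versions $\lambda\le d$. Taking $d=p$ shows that the worst-case extension complexity, as a function of $n$ and $P$, is $\Theta(nP\alpha(P))$ for $n\ge2P$.

\para{Remark 2} The factor $\alpha$ disappears if all costs are non-positive, which is the case treated in \cite{KP} and in the last section of \cite{TK}. Consider the graph with edges $(s-1,v^-)\to(s,v)$ of cost $\phi_s(v)$ and edges $(s,v)\to(s,\pi(v))$ of cost $0$. Every path from $(0,\varepsilon)$ to $(n,\varepsilon)$ spells a labeling and pays for a subset of its occurrences. Every labeling has a path that pays for all of them. For non-positive costs MAP is therefore a shortest path problem, and so a linear program with $O(nP)$ inequalities. By Theorem~\ref{th:lower}, no formulation of this size handles costs of both signs.

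\subsection{Proof of Theorem~\ref{th:lower}}
Let $t\ge1$ be the largest integer with $10m_t\le d$. Then
\[
d<10m_{t+1}\le10F_{2t+4}(1)\le F_{2t+4}(F_{2t+4}(1))=F_{2t+5}(1),
\]
so $\alpha(d)\le2t+5\le7t$. Put $m=m_t$. Let $\calI$ be the system of Theorem~\ref{th:intervals}, with points $1,\ldots,m$ and intervals $I_j=[l_j,r_j]$ for $j\in[1,m]$.

\para{The words} Let $q\ge1$ be the power of two with $10mq\le p<20mq$. We choose a set $Q$ of $q$ words of a common length $h\ge1$ over an auxiliary alphabet $D'$. If we need $|D|\le d$ and $q>1$, take $|D'|=2$ and $Q=(D')^h$ with $h=\log_2 q$. Otherwise take $|D'|=q$, $h=1$ and $Q=D'$. In both cases $|D'|\le q$, and the words of $Q$ have at most $2q$ non-empty prefixes.

Let $D$ consist of $D'$ and new letters $0,\gamma_1,\ldots,\gamma_m$. Define
\[
\Gamma=D\;\cup\;\{0^iu\mid i\in[1,m+1],\ u\in Q\}\;\cup\;
\{0^{l_j}u\gamma_j,\ 0^{r_j+1}u\gamma_j\mid j\in[1,m],\ u\in Q\}.
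\]
We get $|D|\le m+3\le d$ or $\ell_{\max}\le m+3\le d$, as required. Counting prefixes gives
\[
mq\le P\le(q+m)+(m+1)+2q(m+1)+2mq\le10mq,
\]
so $p/20\le P\le p$.

\para{Valid inequalities} For $s\in[m+h+1,n-1]$, $u\in Q$ and $A=[l,r]\subseteq[1,m]$, define the linear function
\[
g_{s,u,A}(\mu)=\big(\mu_{s,0^{l}u}-\mu_{s,0^{r+1}u}\big)
-\sum_{j:\,I_j\subseteq A}\big(\mu_{s+1,0^{l_j}u\gamma_j}-\mu_{s+1,0^{r_j+1}u\gamma_j}\big).
\]
Consider a labeling $x$. If no occurrence of $0u$ ends at position $s$, then all terms of $g_{s,u,A}(\chi(x))$ vanish. Otherwise let $i$ be the length of the maximal run of zeros that precedes this occurrence of $u$. Then
\begin{equation}
g_{s,u,A}(\chi(x))=[i\in A]-\sum_{j:\,I_j\subseteq A}[x_{s+1}=\gamma_j]\,[i\in I_j].
\label{eq:slack}
\end{equation}
At most one term of the sum is non-zero, and such a term forces $i\in A$. Hence $g_{s,u,A}$ is nonnegative on $\calM_n(\Gamma)$.

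\para{Labelings} For $s$ and $u$ as above and $i\in I_j$, let $x^{s,u,i,j}$ be the labeling in which $0^iu$ ends at position $s$ and all other letters equal $\gamma_j$. It has a single run of zeros. So an occurrence of $0u'$ with $u'\in Q$ ends at position $s'$ only if $(s',u')=(s,u)$. By \eqref{eq:S} and \eqref{eq:slack},
\[
g_{s',u',A}\big(\chi(x^{s,u,i,j})\big)=[(s',u')=(s,u)]\cdot S_\calI((i,I_j),A).
\]

These values form a block-diagonal matrix with $q(n-m-h-1)$ copies of $S_\calI$. Since $\ell_{\max}\ge m+h+1$ and $n\ge2\ell_{\max}$, there are at least $qn/2$ copies. Nonnegative rank is additive over the blocks, because a rank-one matrix that is non-zero in two blocks is also non-zero outside the blocks. Fact~\ref{fact:Yan} and Theorem~\ref{th:intervals} now give
\[
\xc(\calM_n(\Gamma))+1\ge\frac{qn}{2}\cdot\frac{tm}{4}\ge\frac{t\,nP}{80}\ge\frac{nP\alpha(d)}{560}.
\]
The polytope is not a point, so $\xc(\calM_n(\Gamma))\ge1$. The theorem follows with $\kappa=1/1120$.

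\section{Straight-line programs}\label{sec:programs}
A {\em straight-line program} is a fixed sequence of binary operations whose inputs are the weights $c_{s,w}$ and real constants. It may depend on $\Gamma$ and $n$ in any way, and it need not process the positions in order.

Consider a $(+,-,\times)$ program that computes the polynomial $Z(c)$ of Example 1. We model rounding by multiplying the result of each operation $g$ by $1+\delta_g$. Call the program {\em stable} if there are $\eta,C>0$ such that the output has absolute value at most $C\cdot Z(c)$ for all positive weights $c$ and all errors $|\delta_g|\le\eta$. The constants may depend on the program, so this is a very weak accuracy requirement.

\begin{theorem}\label{th:programs}
Each of the following has at least $\xc(\calM_n(\Gamma))/2$ operations:\\
(a) a $(\min,+)$ program that computes the minimum energy for all real costs;\\
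(b) a $(+,\times)$ program with nonnegative constants that computes $Z$;\\
(c) a stable $(+,-,\times)$ program that computes $Z$.\\
For the sets $\Gamma$ of Theorem~\ref{th:lower}, all three therefore have $\Omega(nP\alpha(\lambda))$ operations.
\end{theorem}

Thus Algorithm~\ref{alg:main} is optimal in the worst case in each of the three models, and the $O(nP)$ bound of \cite{TK} depends on cancellation.

\para{Remark 3} The theorem does not cover programs that branch, and Theorem~\ref{th:map} shows that (a) fails for them. It also does not cover programs with division, or with subtraction of costs in case (a). We do not know whether the factor $\alpha$ is needed there.

\subsection{Proof of Theorem~\ref{th:programs}}
Call an operation {\em additive} if it is $\min$ in case (a), or $\pm$ in cases (b) and (c). Call the other operations {\em multiplicative}. Assign a polytope to each node of the program as follows:
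\begin{itemize}
\item a weight $c_{s,w}$ gets the corresponding unit vector, and a constant gets the origin;
\item an additive node gets the convex hull of the union of the polytopes of its arguments;
\item a multiplicative node gets their Minkowski sum.
\end{itemize}
Let $K$ be the polytope of the output. The next lemma is known \cite{MRC,HY}; we include its short proof.

\begin{lemma}\label{lem:flow}
$\xc(K)$ is at most twice the number of additive nodes.
\end{lemma}
\begin{proof}
Give the output the value $1$. A multiplicative node sends its value to each of its two arguments. An additive node sends them two nonnegative amounts that add up to its value. The value of any node other than the output is the total it receives. This linear system has two inequalities per additive node.

For polytopes $K_1,K_2$ and nonnegative scalars we have
\[
\xi(K_1+K_2)=\xi K_1+\xi K_2,\qquad
\xi\conv(K_1\cup K_2)=\bigcup_{\xi_1+\xi_2=\xi}(\xi_1K_1+\xi_2K_2),
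\]
and $\xi_1K_1+\xi_2K_1=(\xi_1+\xi_2)K_1$. Expand the nodes with these identities, from the output backwards. This shows that the possible vectors of values at the inputs $c_{s,w}$ are exactly the points of $K$.
\end{proof}

It remains to show that $K=\calM_n(\Gamma)$, possibly after deleting some nodes.

\para{Part (a)} Run the program on the costs $\theta\psi$, divide the result by $\theta$, and let $\theta\to\infty$. This shows that the program stays correct when all its constants are replaced by $0$. By induction on the nodes it then computes $\min_{\mu\in K}\langle\psi,\mu\rangle$. Hence $K$ and $\calM_n(\Gamma)$ have the same minimum in every direction, and they coincide.

\para{Parts (b,c)} A program as in (b) is stable, since rounding changes each of its finitely many nonnegative terms by a bounded factor. So it suffices to prove (c).

View the rounded value of each node as a polynomial in $c$ with coefficients in $\mathbb R[\delta]$. Its {\em Newton polytope} is the convex hull of the exponent vectors of its monomials. The Newton polytope of a non-zero product is the Minkowski sum of those of the factors.

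At an additive node with a non-zero value, no monomial cancels. This is immediate if the two arguments are the same node or are both inputs. Otherwise the later argument is an operation $g$, with value $(1+\delta_g)f'$. Neither $f'$ nor the other argument involves $\delta_g$, so a coefficient of the result vanishes only if it vanishes in both arguments.

Delete the nodes whose value is identically zero, and bypass the additive nodes that had such an argument. For the remaining nodes, the polytopes assigned above are the Newton polytopes. In particular, $K$ is the Newton polytope of the rounded output.

Setting $\delta=0$ gives $Z(c)$, whose exponent vectors are the points $\chi(x)$. Hence $K\supseteq\calM_n(\Gamma)$. Suppose that the inclusion is strict. Then some linear function $\langle\omega,\cdot\rangle$ has a unique maximizer on $K$, with a value larger than its maximum on $\calM_n(\Gamma)$. Fix errors $|\delta_g|\le\eta$ for which the coefficient of this vertex is non-zero, and put $c_{s,w}=\exp\{\theta\omega_{s,w}\}$. As $\theta\to\infty$, the absolute value of the output divided by $Z(c)$ tends to infinity. This contradicts stability.

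\end{document}
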